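# Distributed Tracking via Constraints Consensus: Near-Exact Feasible Sets in the Plane and a Memory Barrier in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target with speed at most $v$ is observed by a network of sensors, each of which reports convex polygons containing it. The best possible estimate is the feasible set $E(t)$ of the centralized set-membership recursion. Notarstefano and Bullo proposed to track this set by exchanging a few constraints, and stated a guarantee for a target at rest. We solve the problem for a moving planar target.

Assume that the time-dependent directed network floods information in a known number $D$ of rounds, that the target speed is at most $(1-\eta)v$, and that $E(t)$ has radius at most $r$. After a transient, every node outputs a set that contains the target and lies within distance $vD+\varepsilon(r+vD)$ of $E(t-D)$. In the worst case, unlimited memory and communication could remove only the $\varepsilon$ term.

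Each node stores and transmits $K(\varepsilon,\eta)\,m$ numbers, where $m$ bounds the number of sensing instants in $D+1$ consecutive rounds. The constant $K$ is very large, but it does not depend on the number of sensors, the elapsed time, the ratio $r/v$, or the angles between measurements. For deterministic algorithms, memory linear in $m$ is necessary.

The result is special to the plane. In $\mathbb R^3$, with one sensor and $r/v$ at least of order $b^3$, every deterministic algorithm with $b$ bits of memory has worst-case error $\Omega(r^2/(vb^3))$. For one sensor, speed at most $v/2$ and known $r$, an ellipsoid algorithm attains $O(r^2/v)$.

## I. Introduction

The subject of this paper is guaranteed localization of a moving target by processors with little memory. Notarstefano and Bullo [1] introduced constraints consensus, in which nodes solve an optimization problem by repeatedly exchanging their locally active constraints. One of their two applications is the eight half-planes algorithm, which is designed to follow the set of target positions consistent with all measurements. Its stated properties assume that the target does not move [1, Section VI].

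Motion creates two difficulties. The feasible set depends on arbitrarily many measurements, taken by different sensors at different times. Moreover, two nearly parallel measurements may locate the target precisely, so that a slight relaxation of either destroys the estimate. We ask whether a network with bounded memory can nevertheless match the centralized estimate, uniformly over all sensing geometries.

Earlier work falls into three areas. First, set-membership estimation goes back to [2], [3], and is applied to localization in [4]. Exact recursions, such as those in [5], handle polytopes whose complexity may grow without bound. Order reduction limits the complexity, but its errors may accumulate. For detectable time-invariant systems, [6] obtains estimates at bounded distance from the exact set.

Second, distributed set-membership methods include the projection algorithms of [7], which converge to a feasible value of a static parameter, and the zonotope diffusion observers of [8], which enclose a moving state. Constraints consensus is extended to random convex programs in [9]. We know of no bounded-memory distributed estimator with a geometry-independent bound on its distance from the centralized feasible set of a moving target.

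Third, we borrow tools from geometry and communication complexity. Testing a planar linear program on a line is due to Megiddo [10], and Chan and Chen [11] test many lines in each pass over a stream. Solving such a program exactly in $k$ passes takes space $n^{\Omega(1/k)}$ for fixed $k$ [12]. Summaries that can be merged once a reference frame is agreed upon appear in [13]. A feasible trajectory is a Lipschitz selection of the measurement sets. The finiteness principles for such selections [14] lose a constant factor in the Lipschitz constant, and we use only the elementary scalar case [15]. Our lower bounds iterate the standard fooling argument for one-way communication [16].

We make two contributions. The first is the *probe consensus algorithm* (Theorem IV.1). If the flooding time is known and the target is slower than its speed bound by a fixed fraction, the algorithm reproduces the delayed centralized set to any prescribed accuracy relative to $r+vD$. The nodes flood only the solutions of one-dimensional linear programs. These programs are persistent in the sense of [1], so no measurement has to be re-examined. The main step is to show that finitely many lines, each monitored with bounded memory, determine the planar feasible set up to a small error.

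The second contribution delimits the first. For deterministic algorithms, we show that the memory must grow linearly with the number of sensing instants per flooding time. We also show that in $\mathbb R^3$ small memory forces an error quadratic in the centralized error (Theorem V.1 and Proposition V.2).

#### Paper organization
Section II presents the models. Section III constructs an estimator for one block of time. Section IV contains the distributed algorithm and the main theorem. Section V treats lower bounds and higher dimensions.

#### Notation
We write $B(c,\rho)$ for the closed Euclidean ball with center $c$ and radius $\rho$, and $B(\rho)=B(0,\rho)$. Sums of sets are Minkowski sums. The radius of the smallest ball containing $S$ is $\operatorname{rad}S$. Statements about derivatives of Lipschitz functions hold almost everywhere.

## II. Set-membership localization over a network

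### A. Motion and sensing models

The target position satisfies $\|p(t+1)-p(t)\|\le v$ for a known $v>0$. It starts in a known ball $Q$ of radius $R_0$. At each integer time, each sensor may report a convex polygon containing $p(t)$, given as a finite intersection of closed half-planes. The polygons are otherwise arbitrary and may be unbounded.

A time at which some sensor reports is a *sensing instant*. Let $M(t)$ be the intersection of the reports at time $t$, or the whole plane if there is none. The centralized recursion is
$$E(0)=Q\cap M(0),\qquad E(t)=\big(E(t-1)+B(v)\big)\cap M(t).$$

We extend $p$ to real times by linear interpolation. A path $q$ is *feasible* if $q(s)\in M(s)$ at all integer times in its domain. Thus $E(t)$ is the set of endpoints of feasible $v$-Lipschitz paths on $[0,t]$ that start in $Q$. It is convex and contains $p(t)$.

### B. Network model

The nodes work in synchronous rounds with a common clock, and need no identifiers. Messages sent at time $t$ along the edges of a digraph $\mathcal G(t)$ are processed at time $t+1$. The network has *flooding time* at most $D\ge1$ if information held by any node at any time $t$ can reach every node by time $t+D$. For a fixed strongly connected digraph, the flooding time is the diameter.

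We let $m\ge1$ bound the number of sensing instants in any $D+1$ consecutive rounds. One can always take $m=D+1$. If all sensors sample together once every $D$ rounds, then $m=2$.

### C. Problem statement

Node $i$ outputs a set $P^{[i]}(t)$. An algorithm is *safe* if this set always contains the target. The following lemma identifies the benchmark.

**Lemma II.1 (Unavoidable delay).** *Consider a path graph with $D+1$ nodes in which only one end takes measurements. For $t\ge D$, the output of any safe algorithm at the other end contains $E(t-D)+B(vD)$.*

*Proof.* That output depends only on the measurements up to time $t-D$. Every point of $E(t-D)+B(vD)$ is the target position in some run with those measurements. ∎

**Problem II.2.** Design a safe algorithm whose output is close to $E(t-D)+B(vD)$, with memory independent of the number of sensors, the time and the sensing geometry.

**Example II.3 (The eight half-planes algorithm).** Put the target at the origin, and consider a path graph with $D+1$ nodes. In every round one end reports $\{x\ge0,\ y\ge\alpha x\}$, with $\alpha>0$, and the other reports $\{y\le0\}$. Then $E(t)=\{0\}$.

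The algorithm of [1] translates each constraint outward by $v$ per round. Hence every measured constraint available at the second end is satisfied by $(vD/\alpha,0)$. As $\alpha\to0$, the error is limited only by the a priori bounding box used in [1]. □

## III. An estimator for one block of time

From now on we choose units so that $v=1$, except in the statement of Theorem IV.1.

### A. Sliding between two paths

Our basic operation moves a point along the segment that joins two paths.

**Lemma III.1 (Sliding).** *Let $q_0=(x_0,y_0)$, $q_1=(x_1,y_1)$ and the scalar function $\xi$ be $2$-Lipschitz on a compact interval. Assume*
$$x_0\le\xi\le x_1,\qquad x_0<x_1,\qquad |y_1-y_0|\le\beta(x_1-x_0).$$
*Let $w=(\xi,y)=(1-\mu)q_0+\mu q_1$ be the point of the segment $[q_0,q_1]$ with abscissa $\xi$. Then*
$$|y-y_0|\le\beta(\xi-x_0),\qquad |y'-(1-\mu)y_0'-\mu y_1'|\le4\beta .$$
*In particular, $|y'-y_0'|\le4(\mu+\beta)$.*

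*Proof.* The first inequality follows from $y-y_0=\mu(y_1-y_0)$ and $\xi-x_0=\mu(x_1-x_0)$. Differentiating the latter identity gives
$$|\mu'|(x_1-x_0)=|\xi'-(1-\mu)x_0'-\mu x_1'|\le4.$$
The left side of the second inequality equals $|\mu'|\,|y_1-y_0|$, so it is at most $4\beta$. ∎

At every time, $w$ satisfies each convex constraint that both $q_0$ and $q_1$ satisfy.

### B. Hypotheses and tests

Fix $\theta\in(0,1/4]$ and $\eta\in(0,1)$. Choose an integer $A\ge(2/\theta)^{16/\eta}$, and choose $\delta\le\eta\theta/2800$ with $1/\delta$ a positive integer.

A *block* starts at an integer time, which we call $0$ in this section, with a ball $B(c,\rho)$ containing $p(0)$. It lasts at most $(A+2)^2\rho$ rounds. Define three scales $h\ll L\ll\Lambda$ by
$$\Lambda=\frac{\theta\rho}{4A},\qquad L=\delta\Lambda,\qquad h=\delta L.$$
At each integer time $s$ the estimator receives finitely many half-planes containing $p(s)$. Their intersection is denoted by $\widetilde M(s)$.

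The $1$-Lipschitz paths on $[0,(A+2)^2\rho]$ that start in $B(c,\rho)$ form a compact set in the uniform norm. Choose a finite family of piecewise linear members, called *hypotheses*, such that every member is within $h$ of a hypothesis. Since $h/\rho$ depends only on $\theta$ and $\eta$, one family serves all blocks after translation and rescaling.

Also choose a finite set of unit vectors, called *directions*, such that every unit vector is within $\delta$ of one of them. The *windows* are the intervals $J_j=[jL,(j+2)L]$, $j\ge0$, that begin during the block.

There is one *test* for each hypothesis $\gamma$, window $J_j$ and direction $e$. It uses orthonormal coordinates $(x,y)$ with origin $\gamma(jL)$ and $x$-axis along $e$. Its two *probe lines* are $\{x=3L\}$ and $\{x=\Lambda\}$. At time $t\ge jL$, the test describes the data received during $J_j\cap[0,t]$. It has two parts.

**The gate.** The gate is the segment $\{\Lambda\}\times[-8L,8L]$. It is *open* if some $2$-Lipschitz path in this segment satisfies all those data, and *closed* otherwise.

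Suppose that every received half-plane meets the gate. Each one that is not vacuous on the line $\{x=\Lambda\}$ imposes a bound $y(s)\ge l$ or $y(s')\le u$. The gate is open exactly when
$$l-u\le2|s-s'|$$
for all such pairs. Necessity is clear. For sufficiency, take the maximum of $-8L$ and all the functions $l-2|\cdot-s|$.

A closed gate therefore has a *certificate*: two time-stamped half-planes, possibly identical, that no $2$-Lipschitz path in the gate satisfies. To find one online, it suffices to retain the lower bound with largest $l+2s$ and the upper bound with smallest $u-2s'$. The test stores the first certificate that it finds.

**The polygon.** Fix a convex polygon $W$ such that
$$B(1+140\delta)\subset W\subset B(1+150\delta),$$
and whose edge normals include the four coordinate directions. Call a path $\hat q=(\hat x,\hat y)$ on $J_j\cap[0,t]$ *admissible* if:

1. its velocity lies in $W$;
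2. at times that are multiples of $h$, each coordinate of $\hat q-\gamma$ has absolute value at most $140h$;
3. $(3L,\hat y(s))\in\widetilde M(s)$ at integer times $s$.

The test stores the set $F$ of endpoints of admissible paths. This set is updated by adding multiples of $W$ and by intersecting with squares and horizontal strips. A planar Minkowski sum creates no new edge normals. Hence $F$ is always an intersection of half-planes with the normals of $W$, and it is stored exactly with boundedly many numbers.

**Rejection.** At time $t$, the test *rejects* $\gamma$ in either of two cases.

- **(R1)** The gate is closed, with certificate $(H,s),(H',s')$, and there are no points $z\in H\cap B(\gamma(s),h)$ and $z'\in H'\cap B(\gamma(s'),h)$ with $\|z-z'\|\le|s-s'|$.
- **(R2)** The gate is open and $F$ is empty.

The block estimate $P(t)$ is the convex hull of the balls $B(\gamma(t),h)$ over all hypotheses that no test rejects at time $t$. The number of tests, and the memory of each, depend only on $\theta$ and $\eta$.

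### C. Estimator analysis

Condition 3 need not hold for the true trajectory, because it evaluates the measurements at the wrong abscissa. An open gate is what justifies imposing it.

**Lemma III.2 (Safety).** *If $p$ is $1$-Lipschitz, then $p(t)\in P(t)$ throughout the block.*

*Proof.* Take a hypothesis $\gamma$ within $h$ of $p$, and any of its tests. The points $p(s)$ and $p(s')$ show that (R1) does not apply.

Suppose that the gate is open, and let $g$ be a path that witnesses this. On the window, $\|p\|\le3L$ in the coordinates of the test. Apply Lemma III.1 with $q_0=p$, $q_1=g$ and $\xi=3L$. The abscissas of $p$ and $g$ differ by at least $\Lambda/2$, and their ordinates differ by at most $11L$. We may thus take $\beta=22\delta$, and we have $\mu\le12\delta$.

The resulting path $w=(3L,y)$ satisfies the data. Let $\hat q$ have the abscissa of $p$ and the ordinate $y$. Its speed is at most $1+4(12+22)\delta=1+136\delta$. Its distance from $\gamma$ is at most $h+22\delta\cdot6L=133h$. Thus $\hat q$ is admissible, and (R2) does not apply. ∎

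For the converse, say that the data are *exact on the probes* if $\widetilde M(s)\cap\ell=M(s)\cap\ell$ for every time $s$ and every probe line $\ell$.

**Lemma III.3 (Local realization).** *Assume that $p$ is $1$-Lipschitz and that the data are exact on the probes. Let $\gamma$ be a hypothesis that is not rejected at time $t$. Suppose that $jL\le t$ and*
$$\sigma_j:=\|p(jL)-\gamma(jL)\|\ge2\Lambda.$$
*Let $e_j$ be a direction within $\delta$ of $(p(jL)-\gamma(jL))/\sigma_j$. Then there is a feasible $(1+190\delta)$-Lipschitz path $z_j$ on $J_j\cap[0,t]$ with*
$$\|z_j-\gamma-6Le_j\|\le225h. \tag{1}$$

*Proof.* Use the coordinates of the test $(\gamma,J_j,e_j)$. On the window the target moves by at most $2L\le\delta\sigma_j$. Its abscissa is therefore at least $(1-2\delta)\sigma_j$, and its ordinate is at most $2\delta\sigma_j$ in absolute value.

Since $3L\le1.5\delta\sigma_j$, any segment from a point of $[-3L,3L]^2$ to $p$ has slope at most
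$$\frac{3.5\delta}{1-3.5\delta}\le4\delta$$
in absolute value. Also, the abscissa of $p$ is at least $\Lambda+3L$. We use Lemma III.1 twice, each time with $q_1=p$ and $\beta=4\delta$.

First, we show that the gate is open. Suppose that it is closed. Since (R1) does not apply, there are points $z,z'$ as described there. Join them linearly between their two times, and extend by constants. This gives a $1$-Lipschitz path $q_0$ in $B(3L)$ that satisfies the certificate. The target satisfies it too.

Sliding to $\xi=\Lambda$ gives a path that satisfies the certificate, has speed at most $1+16\delta\le2$, and obeys
$$|y|\le3L+4\delta(\Lambda+3L)\le8L.$$
This path lies in the gate, which contradicts the definition of a certificate.

Second, since the gate is open and (R2) does not apply, an admissible path $\hat q=(\hat x,\hat y)$ exists. At all times in its domain,
$$\|\hat q-\gamma\|\le140\sqrt2\,h+3h\le201h\le L.$$
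In particular, $\|\hat q\|\le3L$. The path $q_0=(3L,\hat y)$ is feasible, because the data are exact on the probes.

Slide to $\xi=\hat x+6L\in[3L,9L]$, and call the result $z_j$. It is feasible, and $\mu\le6L/\Lambda=6\delta$. The difference $z_j-\hat q-6Le_j$ has zero abscissa. By Lemma III.1, its norm is at most $24h$ and its speed is at most $40\delta$. Both claims follow. ∎

**Proposition III.4 (Accuracy).** *Assume that $p$ is $(1-\eta)$-Lipschitz and that the data are exact on the probes. At every integer time $t\ge A\rho$ of the block,*
$$P(t)\subset p(t)+(1+\theta)\big(E(t)-p(t)\big)+B(\theta\rho). \tag{2}$$

*Proof.* Fix a hypothesis $\gamma$ that is not rejected at time $t$, and put $\sigma(s)=\|p(s)-\gamma(s)\|$. This function is $2$-Lipschitz, and $\sigma(s)\le2\rho+2s$. The proof has three steps.

First, we join the local realizations. Let $s\in[L,t]$ satisfy $\sigma(s)\ge3\Lambda$, and write $s=(j+\lambda)L$ with $j$ an integer and $0\le\lambda<1$. Then $\sigma_{j-1},\sigma_j\ge3\Lambda-4L\ge2\Lambda$, so Lemma III.3 applies to both windows. With one realization fixed for each window, define
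$$\bar z(s)=(1-\lambda)z_{j-1}(s)+\lambda z_j(s).$$
This path is continuous and feasible wherever it is defined.

The vector $p-\gamma$ changes by at most $2L$ between times $(j-1)L$ and $jL$. Its normalization therefore changes by at most $2\delta$, so $\|e_j-e_{j-1}\|\le4\delta$. By (1), we have $\|z_j-z_{j-1}\|\le474h$. Consequently,
$$\|\bar z'\|\le1+190\delta+474\delta\le1+700\delta,\qquad \|\bar z-\gamma\|\le7L. \tag{3}$$

Second, we remove the excess speed by mixing with the slower path $p$. Define
$$\psi(s)=\min\Big\{1,\ \max\Big\{\Big(\frac{3\Lambda}{\sigma(s)}\Big)^{\eta/16},\ \Big(\frac{\rho}{s}\Big)^{\eta/16},\ \frac\theta2\Big\}\Big\},$$
with $\psi=1$ when a denominator vanishes. Where $\psi<1$ we have $\sigma>3\Lambda$ and $s>\rho\ge L$, so $\bar z$ is defined. Put $z=\psi p+(1-\psi)\bar z$ there, and put $z=p$ elsewhere. Then $z$ is continuous and feasible, and $z(0)=p(0)$.

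Where $\psi<1$ we also have $\sigma(s)\le4s$. Together with $|\sigma'|\le2$, this gives $|\psi'|\le\eta\psi/(4\sigma)$. Moreover, $\|\bar z-p\|\le\sigma+7L\le2\sigma$. Hence
$$\|z'\|\le\psi(1-\eta)+(1-\psi)(1+700\delta)+\frac{\eta\psi}2\le1-\frac{\eta\theta}4+700\delta\le1.$$
Thus $z$ is $1$-Lipschitz. Extending it by $p$ to the times before the block shows that $z(t)\in E(t)$.

Third, we compare endpoints. If $\sigma(t)<3A\Lambda$, then
$$B(\gamma(t),h)\subset B(p(t),4A\Lambda)=B(p(t),\theta\rho).$$
Otherwise, $t\ge A\rho$ and the choice of $A$ give $\psi(t)=\theta/2$. Therefore
$$\bar z(t)=p(t)+\frac{z(t)-p(t)}{1-\theta/2}\in p(t)+(1+\theta)\big(E(t)-p(t)\big).$$
By (3), the ball $B(\gamma(t),h)$ lies within $7L+h\le\theta\rho$ of this point. In both cases the ball lies in the right side of (2), which is convex. ∎

## IV. Distributed tracking

### A. The probe consensus algorithm

Choose a rational $\theta\in(0,\varepsilon/7]$. Each node runs a sequence of overlapping blocks. Block $k$ starts at time $t_k$ with a ball $B(c_k,\rho_k)$, where $c_k$ is an integer point and $\rho_k\ge D$ is an integer. Its estimate for time $s$ is denoted by $P_k(s)$.

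Let $t_0=0$, and let the first ball be a smallest ball of this kind containing $Q$. Recursively, put
$$\tau_k=t_k+A\rho_k,\qquad t_{k+1}=\tau_k+D,$$
and let the next ball be a smallest ball of this kind containing $P_k(\tau_k)+B(D)$. All ties are broken by a fixed rule.

Block $k$ *covers* the times in $[t_k,\tau_{k+1})$, so each time is covered by one or two blocks. Since $P_k(\tau_k)\subset B(c_k,(A+2)\rho_k)$, we have
$$\rho_{k+1}\le(A+3)\rho_k,\qquad \tau_{k+1}-t_k\le(A+2)^2\rho_k. \tag{4}$$
The blocks therefore respect the maximum duration in Section III.

For each recent sensing instant $s$, a node keeps a table $T_s$ of half-planes measured at time $s$. To *prune* the table is to retain, for each probe line $\ell$ of the blocks covering $s$, only the following half-planes, when they exist:

- the one giving the largest lower bound along $\ell$;
- the one giving the smallest upper bound along $\ell$;
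- one that is disjoint from $\ell$.

Ties are broken by a fixed total order on half-planes. Pruning does not change the intersection of the table with any of these lines. Informally, the algorithm is as follows.

> *Probe Consensus Algorithm.* The measurements of each sensing instant are flooded for $D$ rounds, with pruning at every node. They keep their time stamps and are not translated. Each node then passes the resulting table to its own copy of the block estimators, and enlarges the delayed estimate by the distance that the target may have traveled since.

In the message-generation and state-transition format of [1], it reads as follows.

| | |
|---|---|
| **Problem data:** | $v$, $D$, $\varepsilon$, $\eta$, $Q$ |
| **Algorithm:** | Probe Consensus |
| **Message alphabet:** | finite sets of time-stamped half-planes |
| **Processor state:** | tables $T_s$ with $t-D\le s\le t$; at most two blocks |
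| **Initialization:** | empty tables; block $0$ |

**function** msg
1. **return** all nonempty tables

**function** stf, executed at time $t$
1. insert each received half-plane into the table for its stamp, pruning after each insertion
2. **if** $t\ge D$, pass $T_{t-D}$ to the blocks covering $t-D$, and delete it
3. **if** $t-D=\tau_k$, discard block $k-1$ (if any) and create block $k+1$
4. insert the half-planes measured at time $t$ into $T_t$, pruning after each insertion

For $t\ge D$, the output is $P^{[i]}(t)=P_k(t-D)+B(D)$. Here $k$ is the largest index with $\tau_k\le t-D$, or $k=0$ if there is none. For $t<D$, the output is $Q+B(t)$.

### B. Algorithm analysis

**Theorem IV.1 (Near-exact tracking with bounded memory).** *For all $\varepsilon,\eta\in(0,1)$ there is a constant $K=K(\varepsilon,\eta)$ such that, for a planar target with speed at most $v$, the probe consensus algorithm has the following properties.*

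*(i) Each node stores, and each message carries, at most $Km$ numbers.*

*(ii) On every time-dependent digraph, $p(t)\in P^{[i]}(t)$ for all $i$ and $t$.*

*(iii) Assume that the flooding time is at most $D$, that the target speed is at most $(1-\eta)v$, and that $\operatorname{rad}E(t)\le r$ for all $t\ge t_*$. Then all nodes output the same set. Moreover, for all $t\ge K\big(t_*+D+(R_0+r)/v\big)$,*
$$P^{[i]}(t)\subset E(t-D)+B\big(vD+\varepsilon(r+vD)\big).$$

*Proof.* Take $v=1$. A node holds at most $m$ nonempty tables and two blocks. Each table has at most three half-planes per probe line. The number of probe lines and the memory of a block depend only on $\theta$ and $\eta$. This proves (i).

Every half-plane with stamp $s$ contains $p(s)$. If $p(t_k)\in B(c_k,\rho_k)$, then Lemma III.2 shows that block $k$ is safe. It follows that $p(t_{k+1})\in B(c_{k+1},\rho_{k+1})$. Induction at each node proves (ii), with no assumption on connectivity.

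We prove (iii) in three steps. First, we show by induction on time that all nodes have identical blocks, whose data are exact on the probes. The blocks covering an instant $s$ are known when $T_s$ is first filled, so all nodes prune this table by the same rule. Each retained half-plane is a maximum with respect to a fixed order. The corresponding maximum over all sensors is never discarded, and so it reaches every node by time $s+D$. All nodes therefore pass the same table to their blocks, and this table agrees with $M(s)$ on every probe line.

Second, we bound the block radii. Let $k_0$ be the first index with $\tau_{k_0}\ge t_*$. For $k\ge k_0$, Proposition III.4 gives
$$\rho_{k+1}\le(1+\theta)r+\theta\rho_k+D+2\le\tfrac14\rho_k+3(r+D),$$
where the term $2$ accounts for rounding the center and the radius. Hence
$$\rho_k\le4(r+D)+4^{k_0-k}\rho_{k_0}.$$
Let $k_1\ge k_0$ be the first index for which the last term is at most $r+D$. Then $\rho_k\le5(r+D)$ for $k\ge k_1$, while $\rho_k\le5\cdot4^{k_0-k}\rho_{k_0}$ for $k_0\le k<k_1$. Summing gives
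$$\tau_{k_1}\le t_{k_0}+(A+1)\big(7\rho_{k_0}+5(r+D)\big).$$
We have $t_{k_0}\le t_*+D$. If $k_0=0$, then $\rho_{k_0}\le R_0+D+2$. Otherwise $A\rho_{k_0-1}<t_*$, and (4) gives $\rho_{k_0}\le4t_*$. Thus $\tau_{k_1}+D\le K(t_*+D+R_0+r)$ for a suitable $K$.

Third, let $t\ge\tau_{k_1}+D$. The output uses a block $k\ge k_1$ at a time $s=t-D\ge\tau_k$. Since $E(s)$ contains $p(s)$ and has diameter at most $2r$, inclusion (2) gives
$$P_k(s)\subset E(s)+B(2\theta r+\theta\rho_k)\subset E(s)+B\big(7\theta(r+D)\big).$$
Adding $B(D)$ completes the proof. ∎

By Lemma II.1, neither the delay $D$ nor the enlargement $vD$ can be reduced in general. In Example II.3, the output eventually has radius at most $(1+\varepsilon)vD$, for every $\alpha$.

**Remark IV.2 (Speed margin and constants).** If the target may move at full speed $v$, run the algorithm with the bound $v/(1-\eta)$. The theorem then compares the output with the centralized set for that slightly larger bound. Our construction makes $K$ at least exponential in $1/\varepsilon$. It shows what bounded memory can achieve, but it is not a practical design. □

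**Remark IV.3 (Finite precision).** Take $v=1$, and suppose that the measurement coefficients are rationals with at most $w$ bits, and that positions and block radii are at most $2^w$. Then $O_{\varepsilon,\eta}(mw)$ bits per node suffice, apart from the clock.

Indeed, choose rational hypotheses, directions and polygons $W$, and store times relative to the clock. Only the polygons $F$ can then accumulate precision. Their update times lie in a lattice $g\mathbb Z$ with $g=g(\varepsilon,\eta)>0$. After each update and emptiness check, round their support values outward, finely enough that the polygon grows by at most $B(\delta g)$. Safety is unaffected. The paths reconstructed from $F$ still satisfy conditions 2 and 3, and their speed increases by at most $\delta$. The bounds in (3) absorb this increase. □

## V. Limits of bounded memory

### A. Lower bounds

A *$b$-bit algorithm* is a deterministic algorithm in which the state of each node takes at most $2^b$ values at the end of each round. The new state may depend arbitrarily on the time, the old state, the incoming messages and the current measurement. Messages and outputs are functions of the time and the state. We take $v=1$ and assume that the initial position is known.

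**Theorem V.1 (Memory barriers).** *Let $b\ge1$ and $N=b+1$.*

*(i) Let $r\ge60N^3$. Consider one sensor in $\mathbb R^3$ that reports at most one half-space per round, and the runs with speed at most $1/2$ and $\operatorname{rad}E(t)\le r$ for all $t$. Every $b$-bit algorithm that is safe on these runs has, on one of them, output radius at least*
$$\frac{r^2}{14400\,N^3}$$
*at infinitely many times.*

*(ii) Let $D\ge N+2$ and $R\ge1$ be integers. Consider two planar sensors that exchange messages at the multiples of $D$. Consider the runs with speed at most $1/2$, at most $N$ sensing instants per period, and $\operatorname{rad}E(t)\le9D$ for all $t$. Every $b$-bit algorithm that is safe on these runs has, on one of them, output radius at least $R$ at infinitely many times.*

*Proof.* In both parts we construct two runs in stages. Their targets have opposite first coordinates and equal remaining coordinates. At the end of every stage, each node has the same state in both runs, so its output contains both targets.

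The stages cycle through four types. A type specifies one run, called *informed*, and a sign $\kappa\in\{-1,1\}$. The stage gives the centralized recursion of the informed run an upper bound on $\kappa x$.

*Part (i).* Put $a=\lfloor r/60\rfloor$ and $R=a^2/N^3$, and use coordinates $(x,y,z)$. For $1\le j\le N$, define
$$w_j=\Big(\frac{aj}N,\frac{aj^2}{N^2}\Big),\qquad g_j(y,z)=z-\frac{2j}Ny+\frac{aj^2}{N^2}.$$
Each $g_j$ is $3$-Lipschitz, and $g_j(w_i)=a(i-j)^2/N^2$.

Both targets start at the origin. Stage $k\ge1$ begins with a transit of $4a$ rounds, in which their first coordinates move to $\pm\min\{ka,R\}$. In the first four rounds of the transit, the sensor reports the four half-spaces defining $0\le y,z\le a$. It reports nothing in the rest of the transit. Let $\xi$ be the first coordinate of the informed target after the transit, and define
$$H_j=\Big\{g_j(y,z)\ge\frac N{2a}\,\kappa(x-\xi)\Big\}.$$

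For $S\subset\{1,\dots,N\}$, consider the input that reports $H_j$ in the $j$th of the next $N$ rounds if $j\in S$, and nothing otherwise. There are $2^N>2^b$ such inputs, so two distinct sets lead to the same state. Name them $S$ and $S'$ in such a way that some index $i$ lies in $S\setminus S'$. Give $S$ to the informed run and $S'$ to the other. In one last round, report $\{g_i\le0\}$ in both runs.

Let the last two coordinates of both targets move linearly to $w_i$ during the transit, and let the targets rest for the remainder of the stage. This is not circular, because the reports during the transit do not depend on $i$. The speed is at most $\sqrt3/4<1/2$.

All reports are valid. The informed target satisfies every $H_j$. The other target satisfies $H_j$ for $j\ne i$, because
$$g_j(w_i)\ge\frac a{N^2}=\frac N{2a}\cdot2R.$$

Now consider a feasible $1$-Lipschitz path of the informed run. It has $g_i\le0$ in the last round, and hence $g_i\le3N$ when $H_i$ is reported. At that time it therefore satisfies $\kappa(x-\xi)\le6a$.

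A stage lasts at most $6a$ rounds. In either run, for each sign, the latest such bound from a completed stage is at most $30a$ rounds old. Before the first such bound, the known initial position serves instead. The path and the target separate at speed at most $3/2$, so their first coordinates differ by at most $51a$. Each other coordinate differs by at most $7a$, because of the reports during the transits. Thus $\operatorname{rad}E(t)\le60a\le r$ in both runs.

Eventually the targets are $2R$ apart. The output radius at the end of each later stage is at least $R\ge r^2/(14400N^3)$.

*Part (ii).* A stage is now one period of $D$ rounds. Both targets start at $(0,1/4)$. Their first coordinates are constant during the first $N+1$ rounds of each stage. They then move away from zero by $1/2$ each, until they reach $\pm R$. Let $\xi$ be the first coordinate of the informed target at the start of the stage.

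In each of the first $N$ rounds, sensor 1 may report
$$\Big\{y\ge\frac{\kappa(x-\xi)}{8R}\Big\}.$$
As before, two sets $S,S'$ of reporting rounds lead it to the same state, and we choose $i\in S\setminus S'$. Give $S$ to the informed run and $S'$ to the other. In both runs, sensor 2 reports $\{y=0\}$ in round $i$ and nothing else.

Both targets have ordinate $0$ in round $i$, and ordinate $1/4$ in all other rounds. All reports are then valid, and each node has the same state in both runs at the next exchange.

In the informed run, the two reports of round $i$ imply $\kappa(x-\xi)\le0$. Each such bound is renewed within $5D$ rounds, and the ordinate is measured in every period. Hence a feasible $1$-Lipschitz path differs from the target by at most $7.5D$ in abscissa and $3D$ in ordinate. This gives $\operatorname{rad}E(t)\le9D$. Eventually the targets are $2R$ apart, and the claim follows. ∎

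The coefficients in part (i) have $O(\log r)$ bits. In the plane, with one sensor, coefficients of this size and positions polynomial in $r$, Remark IV.3 gives near-exact tracking with $O(\log r)$ bits. In $\mathbb R^3$, even an error of $O(r)$ requires $\Omega(r^{1/3})$ bits.

In part (ii), the flooding time is $D$, we have $m\le b+2$, and the coefficients have $O(\log(2R))$ bits. Taking $R$ to be a large multiple of $D$ shows that an error of $O(r+D)$ requires $\Omega(m)$ bits.

### B. A quadratic upper bound in every dimension

The quadratic growth in Theorem V.1(i) is attained by a variant of the ellipsoid method. We use the following standard fact [17]: in $\mathbb R^d$, a half of an ellipsoid cut through its center lies in an ellipsoid whose volume is at most $e^{-1/(2(d+1))}$ times that of the original.

**Proposition V.2.** *Consider one sensor in $\mathbb R^d$ that reports at most one half-space per round. Let an integer $r\ge\max\{1,R_0\}$ be known. There is an algorithm storing $O(d^2)$ numbers with the following property. On every run with speed at most $1/2$ and $\operatorname{rad}E(t)\le r$ for all $t$, it outputs balls of radius $O_d(r^2)$ that contain the target.*

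*Proof.* Use stages of $32r$ rounds, and put $\Delta=64d(d+1)r$. We claim that a point $c$ within $2\Delta$ of every half-space reported in a stage is within $100\Delta r$ of the target at the end of that stage.

Suppose instead that this distance is $R>100\Delta r$. Let $c(s)$ be the projection of $c$ onto $M(s)$, with $c(s)=c$ at the start of the stage. Let $\varphi$ increase linearly from $0$ to $4r/R$ during the stage. The sequence $z(s)=p(s)+\varphi(s)(c(s)-p(s))$ is feasible and starts at the target. Since $\|c(s)-p(s)\|\le2R$, its steps have length at most
$$\frac12+\frac{4r}R\cdot4\Delta+\frac{4r}{32rR}\cdot2R<1.$$
Its endpoint therefore lies in the centralized set. But that endpoint is at distance at least $(4r/R)(R-2\Delta)>2r$ from the target. This contradiction proves the claim.

The algorithm maintains an ellipsoid that contains $B(p,\Delta)$ at the start of each stage. Initially this is the ball of radius $101\Delta r$ concentric with $Q$. During a stage, the algorithm retains the reported half-space $H$ farthest from the center $c$ of the ellipsoid.

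If no report is farther than $2\Delta$ from $c$, it resets the ellipsoid to $B(c,101\Delta r)$. The claim shows that the invariant is preserved.

Otherwise, the ball $B(p,\Delta)$ from the start of the stage lies within $\Delta+16r\le2\Delta$ of $H$. The hyperplane through $c$ parallel to the boundary of $H$ therefore leaves this ball on one side. Enclose the corresponding half-ellipsoid as above, and dilate the result about its center by $1+16r/\Delta$. An ellipsoid that contains a ball of radius $\Delta$ also contains the concentric ball of that radius. The dilation thus accommodates a displacement of $16r$, which restores the invariant. The total volume factor is at most $e^{-1/(4(d+1))}$.

The volume never falls below that of $B(\Delta)$. Hence at most $4d(d+1)\ln(101r)$ cuts occur between resets. The algorithm outputs the ball from the latest reset, or the initial ball if there has been none, enlarged by the elapsed time. Its radius is $O_d(r^2+r\log r)=O_d(r^2)$. ∎

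## VI. Conclusions

Under a speed margin and a known flooding time, a network can follow the centralized feasible set of a moving planar target with the best worst-case delay, and to any prescribed accuracy relative to $r+vD$. The required memory is independent of the number of sensors and of their geometry. The construction works because a line separates the plane and also carries only persistent linear programs. In $\mathbb R^3$, a single deterministic sensor with small memory already loses a factor of order $r/v$, up to the cube of its memory size.

Three questions remain open here: whether $K$ can be made polynomial in $1/\varepsilon$, whether the speed margin can be removed, and whether the barrier in $\mathbb R^3$ persists for randomized estimators that may occasionally miss the target.
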